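# What Masks Can Cluster: Balanced Mask Graphs Encode Only Labels and Checksums

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Autoencoders (MAE) are often explained through the mask graph, which joins each visible view to its masked complement. Existing guarantees start from class labels and ask that the graph separate them. In this paper, we study the converse: if the mask graph splits into clean clusters, what are those clusters? Suppose that, at one mask ratio other than 1/2, a typical mask yields $r$ clusters of equal weight, inside which the two views are nearly independent. We prove that the data are then close to a *label–checksum model*. In such a model a label is drawn, and the patches are drawn independently subject to one additive constraint in a finite abelian group. The group orders sum to exactly $r$, and each cluster consists of a label and a partial checksum. The error bound is polynomial and does not depend on the number or size of the patches. We also prove a converse, and treat unequal weights when they persist at two ratios. As a consequence, reconstruction needs only the label, whereas the leading eigenvectors of the graph also contain the checksum. The classification fails at ratio 1/2, and it fails if only the squared residual eigenvalues are small.

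## 1 Introduction

Masked Autoencoders [3] learn representations by predicting the hidden patches of an image from the visible ones. Zhang, Wang and Wang [1] analyze this task with two graphs. The *mask graph* joins complementary views, and the *augmentation graph* joins visible views that share a target. Their downstream bound is favorable when masking rarely changes the label and the residual eigenvalues are small. In the ideal picture, the graph has one well-connected cluster per class.

The graph, however, is built without labels, and it can have perfect clusters unrelated to any class. Take the uniform distribution on bit strings of even weight. Every nontrivial mask gives two equal clusters, because both views know the parity of the visible bits. No edge joins the clusters, and all residual eigenvalues vanish. Yet the cluster of a string changes when the mask is redrawn. This leads to the following question:

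> *What can the clusters of a mask graph be? Is there anything besides classes and parities?*

We show that, for balanced clusters at any ratio other than 1/2, these two examples generate all the others once parity is replaced by addition in a finite abelian group. We assume no latent variable and no relation between the clusters of different masks. Both are derived.

Our contributions are the following:

- We classify the distributions whose mask graphs have balanced clusters, with a polynomial error bound that is uniform in the number and size of the patches, and we prove a converse.
- We show that such clusters persist at every mask ratio, and that the MAE loss can be nearly minimized without the checksum.
- We show by example that the conditions on the mask ratio and on the residual eigenvalues cannot be dropped.

## 2 Related Work

**Theory of Masked Prediction.** The mask graph is due to [1], which builds on HaoChen et al. [4]. The journal version [2] adds further losses and a toy model of the mask ratio. These works take the label as given. Lee et al. [5] assume that two views are nearly independent given a label and latent variables. Kong et al. [6] and Liu et al. [7] study identifiability within specified generative models, and Cai and Shi [8] study when masked prediction determines the data law. We derive a generative model from the graph.

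**Common Information.** For one fixed mask, the connected components form the common part of Gács and Körner [9], whose spectral description goes back to Witsenhausen [10]. One mask places no restriction on that part. Exact entropy equalities among a fixed number of variables can force a group structure [11]. Here the conditions are approximate, hold only on average, and involve arbitrarily many variables.

**Testing across Random Splits.** The closest result is the product test of Harrow and Montanaro [12], analyzed optimally in [13]. It essentially covers the case of one cluster, and we use it as a tool. The direct sum test of Dinur and Golubev [14] and the swap norm of Bhangale, Khot, Liu and Minzer [15] detect additive or product structure in one given function under a product measure. In our problem the measure is unknown, and each mask has its own function. We know of no earlier classification for two or more clusters. Our proof also borrows the idea of slicing commuting operators [16], the variational approach to joint diagonalization [17], and the averaging argument for approximate representations [18].

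## 3 Mask Graph Clusters Are Labels and Checksums

Section 3.1 defines clustered mask graphs. Section 3.2 introduces the model and states the classification. Full proofs are in Appendix A.

### 3.1 Mathematical Formulation

An image $x=(x_1,\dots,x_n)$ has law $P$, and patch $i$ takes values in an arbitrary finite set $\Sigma_i$. Each patch is masked independently with probability $\rho\in(0,1)$. We identify a mask with its visible set $S$, so the two views are $x_S$ and $x_{S^c}$. We write $p=\min(\rho,1-\rho)$.

**The Graph of One Mask.** Views include the positions of their patches, as they do in MAE. The mask graph is therefore a disjoint union of bipartite graphs $\mathcal G_S$ with edge weights $P(x_S,x_{S^c})$. The normalized augmentation graph of $\mathcal G_S$ has eigenvalues $1=\lambda_1(S)\ge\lambda_2(S)\ge\cdots$. They are the squared singular values of the matrix $P(x_S,x_{S^c})/\sqrt{P(x_S)P(x_{S^c})}$.

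**Clustered Graphs.** Let $\pi=(\pi_1,\dots,\pi_r)$ be a probability vector with $\beta=\min_a\pi_a>0$. A *$\pi$-block law at $S$* is a distribution
$$B=\sum_{a=1}^r\pi_a\,B_a\otimes B_a',$$
where the $B_a$ are laws of $x_S$ with disjoint supports, and the $B'_a$ are laws of $x_{S^c}$ with disjoint supports. Its spectrum consists of $r$ ones followed by zeros.

Let $\delta_\pi(S)$ be the total variation distance from $P$ to the nearest such law, or $1$ if there is none. The nearest law gives *cluster indices* $c_S(x_S)$ and $c'_S(x_{S^c})$, defined arbitrarily off the supports. We call $P$ **$(\pi,\delta)$-clustered at ratio $\rho$** if $\mathbb E_S\,\delta_\pi(S)\le\delta$.

This property follows from a small cut and small residual eigenvalues. The cut may be chosen separately for each mask.

**Proposition 3.1.** *Suppose $c(x_S)$ has law $\pi$ and differs from some $c'(x_{S^c})\in[r]$ with probability $\alpha$. Then*
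$$\delta_\pi(S)\le\alpha+\Big(3\alpha/\beta+\sum_{j>r}\lambda_j(S)\Big)^{1/2}.$$

### 3.2 The Classification

**Definition 3.2.** A *label–checksum model* has finitely many labels $y$ with probabilities $w_y$. Each label comes with a product law $\nu_y=\bigotimes_i\nu_{y,i}$, a finite abelian group $G_y$, and maps $\phi_{y,i}:\Sigma_i\to G_y$. The joint law is
$$Q(x,y)=w_y\,\nu_y\Big(x\ \Big|\ \sum_i\phi_{y,i}(x_i)=0\Big).$$
Its *order* is $\sum_y|G_y|$, and its *cluster weights* are $\pi^Q_{y,g}=w_y/|G_y|$ for $g\in G_y$. It is *$M$-spread* if $\sum_i(1-b_i)\ge M$ for each of the following sequences:
$$b_i=\sum_{s\in\Sigma_i}\sqrt{\nu_{y,i}(s)\nu_{y',i}(s)}\quad(y\ne y'),\qquad b_i=\big|\mathbb E_{\nu_y}\chi(\phi_{y,i}(x_i))\big|\quad(1\ne\chi\in\widehat{G}_y).\tag{1}$$

Trivial groups give an ordinary latent class model, and one label with $G=\mathbb Z_2$ gives the parity example. Being spread means that neither the label nor the checksum rests on a few patches.

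**Theorem 3.3.** *Let $0<\delta\le1$, and assume one of the following:*

1. *$\pi$ is uniform, and $P$ is $(\pi,\delta)$-clustered at a ratio $\rho\ne1/2$.*
2. *$P$ is $(\pi,\delta)$-clustered at two ratios $\rho$ and $\rho'\notin\{\rho,1-\rho\}$.*

*Put $\varepsilon=C\beta^{-C}\delta^{1/C}$, where $C\ge1$ depends only on the ratios. Then there are a $\log(1/\varepsilon)$-spread label–checksum model $Q$ of order exactly $r$ and a labeling $y(x)$ of full images such that:*

*(a) The law of $(x,y(x))$ under $P$ is within total variation $\varepsilon$ of $Q$. After reordering, $\pi$ is within total variation $\varepsilon$ of $\pi^Q$.*

*(b) For every mask $S$ there is a bijection $\sigma_S$ from the pairs $(y,g)$ to $[r]$ with*
$$P\Big(c_S(x_S)\ne\sigma_S\Big(y(x),\ \sum_{i\in S}\phi_{y(x),i}(x_i)\Big)\Big)\le\varepsilon+\frac{2\delta_\pi(S)}{\beta}.$$

**Proof Sketch.** View $\sqrt P$ as a tensor. Across a clustered mask, its squared singular values are approximately the cluster weights. The expected sum of their squares equals $\mathbb E(1-2\rho)^N$ for a random integer $N\ge0$ whose law does not depend on $\rho$. Equal weights minimize this sum at rank $r$, and we show that its derivative in $\rho$ must therefore nearly vanish. For $\rho\ne1/2$, this forces $N$ to be zero or large.

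We deduce that the span of the vectors $\sqrt{B_a}$ has an orthonormal basis of nearly product vectors, and contains no other nearly product directions. Taking moduli and multiplying phases preserve both this span and the product form. The moduli give the labels, and the phases give the characters of the groups.

The converse holds at every ratio.

**Theorem 3.4.** *The image law of an $M$-spread model $Q$ of order $r$ is $(\pi^Q,\,O(r^3e^{-pM}))$-clustered at every ratio $\rho$. The implied constant is absolute.*

## 4 Consequences for Masked Autoencoders

In this section, $P$ satisfies the hypotheses of Theorem 3.3 with $\varepsilon\le1$.

### 4.1 The Effect of Mask Ratio on the Clusters

**Clusters Persist at Every Ratio.** By Theorems 3.3(a) and 3.4, $P$ is $(\pi,O(r^3\varepsilon^{\min(t,1-t)}))$-clustered at every ratio $t$. Part (b) describes these clusters with the same labels and the same maps $\phi_{y,i}$. Changing the ratio affects how reliably a view reveals its cluster, but it leaves the number and meaning of the clusters unchanged.

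**Unequal Weights Certify Classes.** A nontrivial group produces several clusters of equal weight. So if, in case 2, the entries of $\pi$ differ pairwise by more than $2\varepsilon$, then every group is trivial. The clusters are then classes of full images.

### 4.2 Reconstruction Does Not Need the Checksum

Checksums appear in the graph because the two views together cover the whole image.

**Corollary 4.1.** *Let $A$ omit each patch independently with probability $t$, except possibly for one prescribed patch that is always kept. On average over $A$, the law of $(x_A,y(x))$ is within total variation $O(r\varepsilon^t)$ of $w_y\nu_y(x_A)$.*

*In particular, suppose that patches are vectors of norm at most one. At ratio $\rho$, there is an encoder that outputs only a label and attains the optimal squared reconstruction error, at every masked position, up to $O(r\varepsilon^\rho/\rho)$.*

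Thus the graph has $r$ clusters, while reconstruction needs only one feature per label. The spectral contrastive loss, which recovers leading eigenvectors [4], also rewards the checksum. A representation with fewer dimensions than the leading eigenspace therefore need not have lost any class information. The corollary also shows how to remove checksums from the graph: withhold a random fraction of the patches from both views.

## 5 Necessity of the Assumptions

**The Conditions on the Ratio.** Our first example is the classical counterpart of the W state [19].

**Proposition 5.1.** *Let $P_n$ be uniform on the strings in $\{0,1\}^n$ with exactly one $1$. For each $\rho$, it is $((\rho,1-\rho),O(n^{-1/2}))$-clustered at both $\rho$ and $1-\rho$. No sequence of $M_n$-spread models of order two, with $M_n\to\infty$, approaches $P_n$ in total variation.*

So case 1 needs both equal weights and $\rho\ne1/2$, and case 2 needs $\rho'\ne1-\rho$.

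**The Condition on the Residual Eigenvalues.** Proposition 3.1 uses $\sum_{j>r}\lambda_j$, whereas the bound in [1] uses $\sum_{j>r}\lambda_j^2$. No exponent above one is enough.

**Proposition 5.2.** *Fix $n\ge2$, $t>1$, $\eta>0$, and integers $k(S)=k(S^c)\ge0$ for $S\ne\emptyset,[n]$. There is a law $P$ for which each such $\mathcal G_S$ has exactly $2^{k(S)}$ components of equal weight, and its other eigenvalues satisfy $\sum\lambda_j^t\le\eta$. The component indices of different splits $\{S,S^c\}$ are mutually independent.*

For $k\equiv1$ and large $n$, this rules out a description of the clusters as in Theorem 3.3(b). Draw two masks, and obtain two more by exchanging their entries on a uniformly random set. In a model of order two, the four cluster indices have a fixed parity. Here that parity is uniform whenever the four splits are distinct.

## 6 Conclusion

In this paper, we determined what balanced clusters of a mask graph can represent. Away from ratio 1/2, they consist of a class label and an abelian checksum, and reconstruction needs only the label. The result concerns the population graph in the idealized regime where the two views are nearly independent inside each cluster, and we have not optimized its exponents. We leave open the classification for unequal weights at a single ratio, and for equal weights at ratio 1/2.

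## A Proofs

### A.1 Proof of Proposition 3.1

The claim is trivial if $\alpha>\beta/2$. Otherwise let $P_1,P_2$ be the laws of the two views. Put $\pi'_a=P(c'=a)\ge\beta/2$ and $m_a=P(c=c'=a)$. Let $B_a=P_1(\cdot\mid c=a)$ and $B'_a=P_2(\cdot\mid c'=a)$. Since $\sum_xP^2/(P_1P_2)=\sum_j\lambda_j$, expanding the square gives
$$\sum_a\sum_{x:\,c=c'=a}\frac{(P-m_aB_aB'_a)^2}{P_1P_2}\le\sum_{j>r}\lambda_j+\sum_a\Big(1-\frac{m_a^2}{\pi_a\pi'_a}\Big).$$
The last sum is at most $\sum_a[(\pi_a-m_a)/\pi_a+(\pi'_a-m_a)/\pi'_a]\le3\alpha/\beta$. By Cauchy–Schwarz, the $\ell_1$ error on the diagonal blocks is at most the square root of the right side. The off-diagonal blocks have mass $\alpha$, and $\sum_a(\pi_a-m_a)=\alpha$. ∎

### A.2 Three Lemmas

Let $H_i=\mathbb C^{\Sigma_i}$. On two copies of $\bigotimes_iH_i$, let $F_i$ exchange the two copies of $H_i$. Put $\Pi_A=\prod_{i\in A}(1+F_i)/2$, which is a real orthogonal projection.

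**Lemma A.1** (Harrow and Montanaro [12]). *There is an absolute $c_0>0$ such that every unit vector $v\in\bigotimes_{i\in A}H_i$ satisfies*
$$1-\|\Pi_A(v\otimes v)\|^2\ge c_0\Big(1-\max_\Phi|\langle\Phi,v\rangle|^2\Big),$$
*where $\Phi$ ranges over unit product vectors.*

**Lemma A.2.** *Let $X_1,\dots,X_m$ be Hermitian $r\times r$ contractions with $\|[X_l,X_{l'}]\|\le\eta$. In some orthonormal basis, all their off-diagonal entries have modulus at most $(mr^2\eta)^{1/3}$.*

*Proof.* Choose a basis $(u_j)$ for which $J=\sum_jj\,u_ju_j^*$ maximizes $\sum_l(\operatorname{tr}X_lJ)^2$. Put $Y=\sum_l\operatorname{tr}(X_lJ)X_l$. Every unitary conjugate $J'$ of $J$ satisfies
$$2\operatorname{tr}Y(J'-J)+\sum_l\big(\operatorname{tr}X_l(J'-J)\big)^2\le0.$$
So $J$ maximizes $\operatorname{tr}YJ'$. Hence $[Y,J]=0$, and $Y$ is diagonal.

Fix $X=X_l$ and $j\ne k$. Replace $u_j,u_k$ by $(u_j\pm zu_k)/\sqrt2$ with $|z|=1$. Then
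$$\operatorname{tr}X(J'-J)=\tfrac{j-k}2\big(2\operatorname{Re}(zX_{jk})-X_{jj}+X_{kk}\big),$$
which has modulus at least $|j-k||X_{jk}|$ for a suitable $z$. The inequality gives $|X_{jk}|^2\le|Y_{jj}-Y_{kk}|$. Therefore $|X_{jk}|^3\le|[Y,X]_{jk}|\le mr^2\eta$. ∎

**Lemma A.3.** *Let $f$ map a finite abelian group to the unit circle, and put $d=\max_{j,k}|f(j)f(k)-f(j+k)|$. Then $f$ is uniformly within $4d$ of a character.*

*Proof.* We may assume $d<1/2$. Write $f(j)f(k)/f(j+k)=e^{i\omega(j,k)}$ with $|\omega|\le\pi d/2$. The identity $\omega(j,k)+\omega(j+k,l)=\omega(j,k+l)+\omega(k,l)$ holds modulo $2\pi$, and hence exactly. Averaging over $l$ gives $\omega(j,k)=b(j)+b(k)-b(j+k)$, where $b(j)=\mathbb E_l\,\omega(j,l)$. So $fe^{-ib}$ is a character. ∎

### A.3 Proof of Theorem 3.3

Call a quantity *small* if it is at most $C\beta^{-C}\delta^{1/C}$, and write $u\approx v$ if $\|u-v\|$ is small. We use the Euclidean norm for vectors and matrices, and the $\ell_1$ norm for measures. The constant $C$ is enlarged a bounded number of times. Powers of $r$ are absorbed, because $r\le1/\beta$.

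We may assume that all small quantities lie below any prescribed fixed power of $\beta/2$. Otherwise, enlarging $C$ makes $\varepsilon\ge1$, and the theorem is trivial.

In case 2, put $p'=\min(\rho',1-\rho')$, and name the ratios so that $p<p'$. In both cases $p<1/2$.

**Step 1: The second moment is stationary in the ratio.** Let $\psi=\sqrt P\in\bigotimes_iH_i$. Let $\mu_1(S)\ge\mu_2(S)\ge\cdots$ be its squared singular values across $S$, which sum to one. For $k=2,3$, put $m_k(t)=\mathbb E\sum_j\mu_j(S)^k$, where $S$ contains each patch independently with probability $t$. Then $m_k(t)=m_k(1-t)$.

We have $\sum_j\mu_j(S)^k=\langle\psi^{\otimes k},\prod_{i\in S}F_i^{(k)}\psi^{\otimes k}\rangle$, where $F_i^{(k)}$ cyclically shifts the $k$ copies of $H_i$. These unitaries commute. Their joint spectral measure in $\psi^{\otimes k}$ gives random $k$-th roots of unity $\zeta_i$ with
$$m_k(t)=\mathbb E\prod_i(1-t+t\zeta_i).\tag{2}$$
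For $k=2$, let $\mathcal N=\{i:\zeta_i=-1\}$ and $N=|\mathcal N|$. Thus $m_2(t)=\mathbb E(1-2t)^N$.

For the nearest block law $B$, the squared singular values of $\sqrt B$ are the $\pi_a$, and $\|\psi-\sqrt B\|^2\le2\delta_\pi(S)$. The inner product formula and Jensen's inequality give
$$\Big|m_k(p)-\sum_a\pi_a^k\Big|\le2k\sqrt{2\delta}.\tag{3}$$

We claim that $\kappa=\mathbb E[(1-2p)^N\mathbf 1_{N\ge1}]$ is small. In case 2, this follows from (3) at both ratios, since $m_2(p)-m_2(p')\ge2(p'-p)\kappa$.

In case 1, define
$$\Delta(t)=\mathbb E\sum_j\mu_j(\mu_j-1/r)^2=m_3(t)-\tfrac2rm_2(t)+\tfrac1{r^2}\ge0.$$
By (3), $\Delta(p)=O(\sqrt\delta)$. For $j>r$ we have $\mu_j\le1/(r+1)$. So $\tau=\sum_{j>r}\mu_j$ is at most $r^2(r+1)^2\sum_j\mu_j(\mu_j-1/r)^2$. Also $\sum_j\mu_j^2\ge(1-\tau)^2/r$. Hence
$$m_2(t)\ge1/r-8r^3\Delta(t)\qquad(0\le t\le1).\tag{4}$$

If $\zeta\ne1$ is a square or cube root of unity, then $|1-p+p\zeta|\le1-3p/4$. By (2), $|m_k|\le1$ on the complex disc of radius $p/3$ about $p$. Put $s=p\delta^{1/4}/6$. Cauchy's estimates give
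$$|m_k(p\pm s)-m_k(p)\mp s\,m_k'(p)|\le18s^2/p^2\le\sqrt\delta.\tag{5}$$
Therefore $\Delta(p+s)\le\Delta(p+s)+\Delta(p-s)=O(\sqrt\delta)$. Using (4) at $p+s$, together with (3) and (5), we get $-s\,m_2'(p)=O(r^3\sqrt\delta)$. Finally, $-m_2'(p)=2\mathbb E[N(1-2p)^{N-1}]\ge\kappa$. This proves the claim.

**Step 2: A basis of nearly product vectors.** Draw a mask $S$ at ratio $\rho$ and put $T=S^c$. Split $S=A_1\sqcup A_2$ by fair coins. For $A\in\{A_1,A_2,S,T\}$,
$$\|(\Pi_A-\Pi_{[n]})\psi^{\otimes2}\|^2=\Pr(\mathcal N\ne\emptyset,\ \mathcal N\cap A=\emptyset).$$
Each such $A$ contains each patch independently with probability at least $p/2$. By Jensen's inequality, the average over $A$ is at most
$$\mathbb E[(1-p/2)^N\mathbf 1_{N\ge1}]\le\kappa^{\log(1-p/2)/\log(1-2p)}.$$
This is small because $p<1/2$. Fix a choice for which these four quantities and $\delta_\pi(S)$ are small. We keep this mask until Step 5.

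Let $B$ be its nearest block law, with indices $c,c'$. Let $V,V'$ be the real isometries with columns $\sqrt{B_a}$ and $\sqrt{B'_a}$, and let $D=\operatorname{diag}(\sqrt{\pi_a})$. As a matrix, $\sqrt B=VDV'^\top$. Write $\mathbf V,\mathbf V',\mathbf D$ for the tensor squares, and put
$$R=\mathbf V^\top\Pi_S\mathbf V,\qquad R'=\mathbf V'^\top\Pi_T\mathbf V'.$$
These are real symmetric contractions.

For $A\in\{A_1,A_2,S\}$, our choice of mask gives $\Pi_A\mathbf V\mathbf D\mathbf V'^\top\approx\mathbf V\mathbf D\mathbf V'^\top\Pi_T$. Multiplying on the right by $\mathbf V'\mathbf D^{-1}$ yields $\Pi_A\mathbf V\approx\mathbf V\mathbf DR'\mathbf D^{-1}$. Taking $A=S$ identifies the right side, so
$$R\approx\mathbf DR'\mathbf D^{-1},\qquad\Pi_A\mathbf V\approx\mathbf VR.\tag{6}$$
We record four facts.

- $R^2\approx R$, because $\Pi_S$ is a projection.
- $R\mathbf D^2\approx\mathbf D^2R$, by comparing the first relation in (6) with its transpose.
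- $\operatorname{tr}R\mathbf D^2=\|\Pi_S\sqrt B^{\otimes2}\|^2\approx\Pr(N=0)=m_2(p)-\kappa\approx\operatorname{tr}D^4$.
- On three copies, $R_{12}R_{23}\approx R_{23}R_{12}$. Indeed, $\Pi_{A_1}$ on copies 1, 2 and $\Pi_{A_2}$ on copies 2, 3 act on different patches. They commute, and (6) transfers this to $R$.

Exchanging the two tensor factors on either side of $R$ leaves it unchanged. So its $r\times r$ slices $X_{ab}=(e_a^\top\otimes I)R(e_b\otimes I)$ are the same whichever factor is sliced. The slices of $[R_{12},R_{23}]$ in the first and third factors are then the commutators $[X_{ab},X_{a'b'}]$, which are therefore small. Since $X_{ab}^*=X_{ba}$, Lemma A.2 applies to the Hermitian and anti-Hermitian parts of the slices. Let $u_1,\dots,u_r$ be the resulting basis.

In the basis $u_j\otimes u_k$, the matrix $R$ is nearly diagonal in the second index, and by symmetry in the first. A diagonal entry with $j\ne k$ equals an off-diagonal entry, by exchanging the factors on one side. Since $R^2\approx R$, each remaining diagonal entry is close to $0$ or $1$.

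Put $d_j=\langle u_j,D^2u_j\rangle\ge\beta$, so that $\sum_jd_j^2\le\operatorname{tr}D^4$. If one of the remaining entries were close to $0$, then $\operatorname{tr}R\mathbf D^2$ would fall short of $\operatorname{tr}D^4$ by at least $\beta^2/2$. Hence
$$R\approx\sum_{j=1}^r(u_j\otimes u_j)(u_j\otimes u_j)^*.\tag{7}$$
For $k\ne j$, take the entry of $R\mathbf D^2\approx\mathbf D^2R$ between $u_j\otimes u_k$ and $u_j\otimes u_j$. It gives $d_j\langle u_k,D^2u_j\rangle\approx0$. Thus $D^2u_j\approx d_ju_j$ and $Du_j\approx\sqrt{d_j}\,u_j$. By (6) and (7), $R'\approx R$.

For a unit vector $u$, we now have $\|\Pi_S(Vu\otimes Vu)\|^2\approx\sum_j|\langle u_j,u\rangle|^4$, and likewise for $T$ and $V'$. Together with Lemma A.1, this gives two statements.

**(E)** Each $Vu_j$ and each $V'u_j$ is close to a unit product vector.

**(U)** If $u$ is a unit vector and $Vu$ is close to a unit product vector, then $u$ is close to a unimodular multiple of some $u_j$.

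**Step 3: Moduli give labels.** The columns of $V$ are nonnegative with disjoint supports, so $|Vu|=V|u|$ entrywise. The modulus of a product vector is a product vector. By (E) and (U), $|u_j|$ is close to a unimodular multiple of a unique basis vector $u_{\ell(j)}$.

Let the *labels* be the values of $\ell$, and put $\Gamma_y=\ell^{-1}(y)$. For $j\in\Gamma_y$ we have $|u_j|\approx|u_y|$, and consequently $y\in\Gamma_y$. For distinct labels, $\langle|u_y|,|u_{y'}|\rangle\approx0$.

The matrix $(u_j(a))$ is unitary, so $\sum_y|\Gamma_y||u_y(a)|^2\approx1$ for every $a$. It follows that exactly one label has $|u_y(a)|\approx|\Gamma_y|^{-1/2}$, and all the others have $u_y(a)\approx0$. This partitions $[r]$ into sets $K_y$. Since $\|u_y\|=1$, we have $|K_y|=|\Gamma_y|$.

Fix a point $a_y\in K_y$ for each label. After adjusting the phases of the $u_j$,
$$u_j\approx|K_y|^{-1/2}\chi_j\mathbf 1_{K_y}\qquad(j\in\Gamma_y),\tag{8}$$
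where $\chi_j$ is unimodular on $K_y$ and $\chi_j(a_y)=1$. Put $w_y=\sum_{a\in K_y}\pi_a$. From $D^2u_y\approx d_yu_y$, we get $\pi_a\approx w_y/|K_y|$ for $a\in K_y$.

**Step 4: Phases give checksums.** Fix a label $y$, and put $\bar B=|K_y|^{-1}\sum_{a\in K_y}B_a$. Let $\Phi_j\approx Vu_j$ be the product vectors from (E), and put $\nu=|\Phi_y|^2$. This is a product law. By (8), $|\Phi_j|\approx\sqrt{\bar B}\approx\sqrt\nu$ for all $j\in\Gamma_y$. In particular, $\bar B\approx\nu$.

Write $\Phi_j=|\Phi_j|\prod_i\theta_{j,i}(x_i)$ with unimodular $\theta_{j,i}$. Then
$$\chi_j(c(x_S))\approx\prod_{i\in S}\theta_{j,i}(x_i)\quad\text{in }L^2(\nu).\tag{9}$$
Here we replace $c$ by $a_y$ on the event $c\notin K_y$, which has small $\nu$-probability.

*The group.* By (9), $V$ maps $|K_y|^{-1/2}\chi_j\chi_k\mathbf 1_{K_y}$ close to a unit product vector. By (U) and evaluation at $a_y$, we get $\chi_j\chi_k\approx\chi_l$ for some $l\in\Gamma_y$. Define $j+k=l$. Distinct $\chi_l$ are nearly orthogonal, so this operation is well defined, commutative, associative and cancellative. Hence $\Gamma_y$ is a finite abelian group. Let $G_y$ be its dual, with pairing $(j,g)$.

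By Lemma A.3, each $a\in K_y$ has an element $g(a)\in G_y$ with $\chi_j(a)\approx(j,g(a))$ for all $j$. The rows of $(u_j(a))$ are orthogonal, so $a\mapsto g(a)$ is injective, and hence bijective. We identify $K_y$ with $G_y$.

*The patch maps.* Independent unimodular random variables $Z_i$ satisfy
$$\operatorname{Var}\prod_iZ_i\ \le\ \sum_i\operatorname{Var}Z_i\ \le\ -\log\Big|\mathbb E\prod_iZ_i\Big|^2.\tag{10}$$
This is what prevents errors from growing with $n$. Put $h_{jk,i}=\theta_{j,i}\theta_{k,i}/\theta_{j+k,i}$. By (9), $\prod_ih_{jk,i}\approx1$ in $L^2(\nu)$. By (10), $\sum_{i,j,k}\operatorname{Var}h_{jk,i}$ is small. Averaging over a reference view $x^0\sim\nu$, we find one for which $\sum_i\mathbb E\,\eta_i(x_i)^2$ is small, where
$$\eta_i(x_i)=\max_{j,k}|h_{jk,i}(x_i)-h_{jk,i}(x_i^0)|.$$
Apply Lemma A.3 to the map $j\mapsto\theta_{j,i}(x_i)/\theta_{j,i}(x_i^0)$. It gives $\phi_{y,i}(x_i)\in G_y$ such that
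$$\theta_{j,i}(x_i)=\theta_{j,i}(x_i^0)\,\big(j,\phi_{y,i}(x_i)\big)\,\xi_{j,i}(x_i),\qquad|\xi_{j,i}-1|\le4\eta_i.$$
By (10), $\prod_i\xi_{j,i}$ has small variance. By (9), every character of $c-\sum_{i\in S}\phi_{y,i}$ therefore has mean of modulus close to one. By Parseval's identity, this difference equals one constant outside an event of small probability. Absorbing the constant into one map, we obtain
$$\nu\Big(c\ne\sum_{i\in S}\phi_{y,i}\Big)\approx0.$$

Statement (E) holds for $V'$ with the same vectors $u_j$. Repeating the construction of the patch maps gives a product law $\nu'$ on $T$ and maps $\phi_{y,i}$, $i\in T$, into the same group. We choose their sign so that $c'=-\sum_{i\in T}\phi_{y,i}$ outside an event of small $\nu'$-probability.

*The model.* Put $\nu_y=\nu\otimes\nu'$. For $a\in K_y$, we have $B_a=|G_y|\,\bar B\,\mathbf 1[c=a]\approx|G_y|\,\nu\,\mathbf 1[\sum_{i\in S}\phi_{y,i}=a]$, and similarly for $B'_a$. Therefore
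$$\sum_{a\in K_y}\pi_aB_a\otimes B'_a\approx w_y|G_y|\,\nu_y\,\mathbf 1\Big[\sum_{i=1}^n\phi_{y,i}=0\Big].$$
Comparing total masses gives
$$\nu_y\Big(\sum_i\phi_{y,i}=0\Big)\approx1/|G_y|.\tag{11}$$
Let $Q$ be the resulting model. Its order is $\sum_y|K_y|=r$. Let $y(x)$ be the label with $c(x_S)\in K_{y(x)}$. Since $P\approx B$, part (a) holds with a small error $\varepsilon_0$.

**Step 5: All other masks.** Now let $S$ be any mask, and put $\eta=\delta_\pi(S)+\varepsilon_0$. Under $Q$, the two views are independent given $z=(y,\sum_{i\in S}\phi_{y,i})$. Hence
$$Q(c_S=c'_S\mid z)\le\max_aQ(c_S=a\mid z).$$
Since $Q(c_S\ne c'_S)\le\eta$, some map $\sigma_S$ has $Q(c_S\ne\sigma_S(z))\le\eta$.

If $2\eta<\beta$, every value of $c_S$ has $Q$-probability above $\eta$. Then $\sigma_S$ is onto, hence bijective, and its error under $P$ is at most $\eta+\varepsilon_0\le2\eta/\beta$. If $2\eta\ge\beta$, any bijection satisfies the bound $2\eta/\beta$. This proves (b).

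It remains to show that $Q$ is spread. For the moment, let $\approx$ allow errors of size $C\beta^{-C}(\delta+\delta_\pi(S))^{1/C}$. The law of $z$ is close to a rearrangement of $\pi^Q$, so the two have nearly equal Euclidean norms. Moreover, $\pi^Q$ is the orthogonal projection of the law of $z$ onto the vectors that are constant within each label. So the law of $z$ is close to $\pi^Q$ itself.

Let $q,q'$ be the laws of $\sum_{i\in S}\phi_{y,i}$ and $-\sum_{i\notin S}\phi_{y,i}$ under $\nu_y$. By the previous paragraph and (11), $q(g)q'(g)\approx|G_y|^{-2}$ for all $g$. Thus $\sum_g(\sqrt{q(g)}-\sqrt{q'(g)})^2\approx0$, and both laws are nearly uniform. For $A=S$ and $A=S^c$, this gives $\prod_{i\in A}b_i\approx0$ for the character sequences in (1).

It also shows that, under $Q$ and given $y$, each view has law close to its law under $\nu_y$. Each view determines $y$ up to a small error, through $c_S$ or $c'_S$. So the marginals of $\nu_y$ and $\nu_{y'}$ on $A$ are nearly singular for $y\ne y'$. This gives $\prod_{i\in A}b_i\approx0$ for the other sequences in (1).

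Average over masks at ratio $\rho$, taking $A$ to be the side of density $p$. By Jensen's inequality, $\mathbb E\prod_{i\in A}b_i$ is small. On the other hand,
$$\mathbb E\prod_{i\in A}b_i=\prod_i\big(1-p(1-b_i)\big)\ge\exp\Big(-\sum_i(1-b_i)\Big),$$
because $1-v\ge e^{-2v}$ on $[0,1/2]$ and $2p\le1$. Hence $\sum_i(1-b_i)\ge\log(1/\varepsilon)$. ∎

### A.4 Proof of Theorem 3.4

Let $\gamma$ be the sum of $\prod_{i\in A}b_i$ over all sequences in (1) and over $A\in\{S,S^c\}$. Then $\mathbb E\gamma=O(r^2e^{-pM})$. It suffices to show $\delta_{\pi^Q}(S)=O(r\gamma)$, and we may assume $\gamma\le1/(4r)$.

By Fourier inversion, the sum of $\phi_{y,i}$ over either side takes each value with $\nu_y$-probability $(1\pm\gamma)/|G_y|$. Conditioning on $z=(y,\sum_{i\in S}\phi_{y,i})$ writes the image law as a mixture of $r$ laws with independent views. The mixture weights are $(1+O(\gamma))\pi^Q_z$.

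Under $\nu_y$, the maximum likelihood label computed from either view is wrong with probability at most $\gamma$. Given the partial sum, this probability is at most $2r\gamma$. Restrict each factor of the mixture to the views that decode correctly, and reset the weights to $\pi^Q$. The supports are now disjoint, and the law has changed by $O(r\gamma)$. ∎

### A.5 Proof of Corollary 4.1

Given $y$, the density of $x_A$ under $Q$ with respect to $\nu_y$ is a ratio of two $\nu_y$-probabilities. The numerator is the probability that the sum over $A^c$ cancels the given sum over $A$. The denominator is the probability that the total sum vanishes. Both equal $(1\pm\gamma)/|G_y|$, where
$$\gamma=\sum_{\chi\ne1}\prod_{i\notin A}|\mathbb E_{\nu_y}\chi(\phi_{y,i})|.$$
So the total variation distance is $O(\gamma)$. Since $Q$ is spread, $\mathbb E\gamma\le e\,r\varepsilon^t$. Theorem 3.3(a) now gives the first claim.

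For the second, condition on $i\notin S$, and take $A=S\cup\{i\}$ and $t=\rho$. Under $w_y\nu_y(x_A)$, the class mean $\mathbb E_{\nu_y}x_i$ is the best predictor of $x_i$ from $(x_S,y)$. Predictors in the unit ball have loss in $[0,4]$, so changing the law costs $O(r\varepsilon^\rho)$. By Theorem 3.3(b), the visible view determines $y(x)$ except with probability $(\varepsilon+2\delta/\beta)/\rho=O(\varepsilon/\rho)$. ∎

### A.6 Proof of Proposition 5.1

At every nontrivial mask, $P_n$ is a block law. The cluster records which side holds the $1$, and the weights are $|S|/n$ and $1-|S|/n$. Concentration of $|S|$ gives the first claim. By (3), $m_2(t)\to t^2+(1-t)^2$ for each $t$.

If approximating models existed, Theorem 3.4 and (3) would give $m_2(1/4)-m_2(1/2)\to0$. The limit is in fact $1/8$. ∎

### A.7 Proof of Proposition 5.2

For each split $\{T,T^c\}$, take $k(T)$ independent copies of the following construction. Patch $i$ holds a bit $s_i$ and, for each other patch $j$ on its side of the split, a vector $v_{ij}\in\mathbb F_2^d$. These are uniform subject to
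$$L:=\sum_is_i+\sum_{\{i,j\}\text{ on one side}}v_{ij}\cdot v_{ji}=0.$$

At a nontrivial mask $S$, both views are uniform, and the joint density is $1+(-1)^L$. The kernel $(-1)^L$ has zero row and column means. Up to row and column signs and repetitions, it is the inner product kernel on $\mathbb F_2^{dh}$, where $h$ counts the same-side pairs that $S$ separates. So the nonzero eigenvalues are one $1$ and $2^{dh}$ copies of $2^{-dh}$.

We have $h=0$ exactly when $S\in\{T,T^c\}$. In that case there are two components of equal weight. Otherwise the residual $t$-th powers sum to $2^{-dh(t-1)}$.

Give each patch its share of every copy, for every split. Spectra multiply across independent copies. So $\mathcal G_S$ has $2^{k(S)}$ components of equal weight, and its residual sum tends to zero as $d\to\infty$. The component indices of different splits depend on different copies, so they are independent. ∎
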